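# Multiprocessor Facets for the Multiple-Choice Generalized Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

De Farias and Nemhauser found a family of facets, each derived from one capacity constraint, for the relaxation of generalized assignment in which a job may be executed partially, but on at most one processor. We extend it to valid inequalities that combine covers of any number of processors. When the remaining processors have enough room, we determine which of the inequalities define facets. The room condition holds automatically for a closed-form subfamily that contains the earlier family. A facet of our family that combines more than $q$ processors is not implied by all the relaxations with $q$ aggregated capacity constraints together. When all jobs have the same size on each processor, the inequalities complete the linear description of the polytope and can be separated by one minimum cut computation. On these instances, for every fixed $q$, the $q$-constraint relaxations have the same worst-case ratio as the LP relaxation, namely $(1+\sqrt2)/2$.

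**Keywords:** integer programming, generalized assignment, flow covers, lifting, convex hull

## 1 Introduction

The *generalized assignment problem* (GAP) asks for a least-cost way to place each of $m$ jobs on one of $n$ processors without overloading any of them. De Farias and Nemhauser [5] derived cuts for GAP from an NP-hard relaxation, the *multiple-choice GAP* (MGAP). In MGAP a job may be executed in part or left out, but it may not be shared between processors.

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, with $m,n\ge2$. Processor $j$ has integer capacity $b_j>0$, and job $i$ has integer size $a_{ij}\ge0$ on it. The constraints of MGAP are

$$\sum_{i\in M}a_{ij}x_{ij}\le b_j,\qquad j\in N,\tag{1}$$
$$\sum_{j\in N}x_{ij}\le1,\qquad i\in M,\tag{2}$$
$$x_{ij}\ge0,\qquad i\in M,\ j\in N,\tag{3}$$
$$x_{ij}x_{ij'}=0,\qquad i\in M,\ j\ne j'.\tag{4}$$

As in [5], $LPS$ is the polytope defined by (1)–(3), and $PS^1$ is the convex hull of the solutions of (1)–(4). We assume throughout that $a_{ij}\le b_j$, as is tacitly done in [5]. If $a_{ij}>b_j$, multiplying $x_{ij}$ by $a_{ij}/b_j$ gives an equivalent MGAP with $a_{ij}=b_j$. The polytope $PS^1$ contains $0$ and all unit vectors $e^{ij}$, so it is full-dimensional. We write $z^+=\max\{z,0\}$, $a_j(I)=\sum_{i\in I}a_{ij}$ and $x(I,j)=\sum_{i\in I}x_{ij}$, and we use the same convention for sums of other vectors.

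The main result of [5] is the following. Let $t\in N$ and $I\subseteq M$ satisfy $\lambda=a_t(I)-b_t>0$, and let $a_{rt}>\lambda$ for some $r\in I$. Then

$$\sum_{i\in I}a_{it}x_{it}+\sum_{i\in I}(a_{it}-\lambda)^+\sum_{j\in N-t}x_{ij}\le b_t\tag{5}$$

defines a facet of $PS^1$.

Inequality (5) is the flow cover inequality of Padberg, Van Roy and Wolsey [13], with the set-up variable of job $i$ replaced by $1-\sum_{j\ne t}x_{ij}$. The same substitution applies to the lifted flow covers of Gu, Nemhauser and Savelsbergh [9, 10]. For a single node with equal arc capacities, the convex hull is described in [13]; see [15] for extensions. Further inequalities for $PS^1$ come from the complementarity knapsack polytope [3, 4, 6]. All of these use one knapsack constraint at a time. Inequalities that use several knapsacks are known for 0-1 assignment polytopes [7, 8], and a different relaxation of GAP, with special ordered sets of type II, is studied in [2].

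To compare our results with all one-constraint inequalities at once, we adapt the aggregation closures of [1]. A *$q$-row relaxation* keeps (2)–(4) and replaces (1) by $q$ nonnegative combinations of the inequalities (1). Let $R_q$ be the intersection of the convex hulls of all $q$-row relaxations. Then $PS^1\subseteq R_q\subseteq LPS$ for $q\ge1$, and the one-constraint inequalities above are all valid for $R_1$.

In this paper we combine covers of a set $T$ of processors that have one job in common. Theorem 1 gives the resulting valid inequalities. Under a condition on the room available outside $T$, it also characterizes those that define facets. Corollary 1 gives a subfamily for which the room condition is automatic, and its case $|T|=1$ is the theorem of [5]. The facets with $|T|>q$ are not valid for $R_q$ (Theorem 3).

When $a_{ij}$ depends only on $j$, our inequalities and (1)–(3) describe $PS^1$ completely (Theorem 2). On this class, no $R_q$ with $q$ fixed improves the worst-case ratio of $LPS$ (Theorem 4). We are not aware of earlier families of facets of $PS^1$ that require several capacity constraints. Like the theorem of [5], our facet results concern $PS^1$ and not the 0-1 polytope of GAP.

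Section 2 presents the family. Section 3 treats equal job sizes and separation. Section 4 compares the family with the $q$-row relaxations.

## 2 A Family of Multiprocessor Inequalities

We begin with an example of two covers that compete for one job.

**Example 1** Let $m=n=3$, and let $a_{1j}=6$, $a_{2j}=5$, $a_{3j}=8$ and $b_j=10$ for all $j$. Job 1 leaves 4 units free on processor 1, and job 2 leaves 5 units free on processor 2. Job 3 can fill either gap, but not both. Hence

$$\frac{6x_{11}+8x_{31}-6}{4}+\frac{5x_{22}+8x_{32}-5}{5}\le1\tag{6}$$

holds when the other five variables are $0$. Corollary 1 below lifts (6) to the facet-defining inequality

$$15x_{11}+5x_{21}+20x_{31}+6x_{12}+10x_{22}+16x_{32}+5x_{13}+4x_{23}+10x_{33}\le35.\tag{7}$$

By Theorem 3, (7) does not follow from the inequalities (5), nor from any other inequalities valid for $R_1$. □

A *star* consists of a nonempty set $T\subseteq N$, a job $r$, and pairwise disjoint sets $B_t\subseteq M-r$, $t\in T$, such that for every $t\in T$

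$$a_t(B_t)<b_t<a_t(B_t)+a_{rt}\qquad\text{and}\qquad a_{it}\le a_{rt}\quad\forall i\in B_t.\tag{8}$$

The covers of the star are the sets $C_t=B_t\cup\{r\}$. Put

$$\sigma_t=b_t-a_t(B_t),\qquad\lambda_t=a_t(C_t)-b_t,\qquad L_t=\{i\in C_t:a_{it}>\lambda_t\},$$

and let $C=\bigcup_tC_t$ and $L=\bigcup_tL_t$. The numbers $\sigma_t$ and $\lambda_t$ are positive and add up to $a_{rt}$, so $r\in L_t$.

List $L_t$ in nonincreasing order of $a_{it}$, starting with $r$. For $0\le h\le|L_t|$, let $D_t^h$ consist of the first $h$ jobs of the list, and let $A_t^h=a_t(D_t^h)$. For $z\ge0$ define

$$g_t^h(z)=\max\{z-A_t^h+h\lambda_t,\ (h-1)\lambda_t\},\qquad f_t(z)=\min_{1\le h\le|L_t|}g_t^h(z).\tag{9}$$

Since $g_t^0(z)=z\ge(z-\sigma_t)^+=g_t^1(z)$, the bound $f_t\le g_t^h$ also holds for $h=0$. Moreover, $f_t\ge0$, and $f_t$ vanishes on $[0,\sigma_t]$.

The function $f_t$ is the flow cover lifting function, and its superadditivity is due to Gu, Nemhauser and Savelsbergh [9, 10]. We include a short proof.

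**Lemma 1** *(i) $f_t(z_1)+f_t(z_2)\le f_t(z_1+z_2)$ for all $z_1,z_2\ge0$.*

*(ii) If $h\ge1$ and $0\le z\le A_t^h$, the minimum in (9) is attained at an index that is at most $h$.*

**Proof** We omit the subscript $t$. Let $f(z_1+z_2)=g^h(z_1+z_2)$. Let $k$ be the largest index in $\{0,\dots,h\}$ with $A^k-\lambda\le z_1$, and let $l=h-k$. The ordering of the list gives $A^k+A^l\ge A^h$. If $z_2\ge A^l-\lambda$, then

$$g^k(z_1)+g^l(z_2)=z_1+z_2-A^k-A^l+h\lambda\le g^h(z_1+z_2).$$

Otherwise $l\ge1$, so $z_1<A^{k+1}-\lambda$, and

$$g^{k+1}(z_1)+g^l(z_2)=k\lambda+(l-1)\lambda\le g^h(z_1+z_2).$$

This proves (i). For (ii), note that $g^h(z)\le h\lambda\le g^l(z)$ for all $l>h$. □

Next we give each job a *price*. The jobs of the star have prices

$$\pi_i=(a_{it}-\lambda_t)^+/\sigma_t,\qquad i\in C_t,\ t\in T.\tag{10}$$

This is consistent, since every $t$ gives $\pi_r=1$. By (8), these prices are at most 1. The prices $\pi_i\ge0$ of the jobs in $M-C$ are free parameters. Define

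$$\alpha_{ij}=\begin{cases}a_{ij}/\sigma_j&\text{if }j\in T,\ i\in C_j,\\[3pt]\displaystyle\min_{0<\xi\le1}\frac{\pi_i+f_j(a_{ij}\xi)/\sigma_j}{\xi}&\text{if }j\in T,\ i\notin C_j,\\[3pt]\pi_i&\text{if }j\notin T.\end{cases}\tag{11}$$

The *star inequality* is

$$\sum_{i\in M}\sum_{j\in N}\alpha_{ij}x_{ij}\le\beta,\qquad\text{where }\ \beta=1+\sum_{t\in T}\frac{a_t(B_t)}{\sigma_t}+\pi(M-C).\tag{12}$$

For $t\in T$ and $i\notin C_t$, let $X_{it}$ be the set of minimizers in (11). It contains $1$ or one of the numbers $(A_t^h-\lambda_t)/a_{it}$. Indeed, with $g_t^h$ in place of $f_t$, the quotient is nonincreasing up to that number and monotone after it. So the coefficients are easy to compute.

We call the price of $i\in M-C$ *critical* if $|X_{it}|\ge2$ for some $t\in T$. The price $0$ is always critical, and it gives $\alpha_{ij}=0$ for all $j$.

By Lemma 1(ii), $f_t(z)=(z-\sigma_t)^+$ on $[0,a_{rt}]$. Hence, for $i\notin C_t$,

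$$\alpha_{it}=\pi_i\max\{1,\ a_{it}/\sigma_t\}\qquad\text{if }a_{it}\le a_{rt}\text{ and }\pi_i\le1.\tag{13}$$

If $\pi_i=1$ and $\sigma_t<a_{it}\le a_{rt}$, then $X_{it}=[\sigma_t/a_{it},1]$, so this price is critical too.

It remains to state the room condition. A *parking* of $S\subseteq M$ is a 0-1 assignment of all jobs of $S$ to processors in $N-T$ that respects (1). We call $S$ *movable* if, for all $i\in S$ and $v\in N-T$, some parking of $S$ sends $i$ to $v$ while the other jobs use less than $b_v$ units of $v$. The last requirement is automatic when $a_{iv}>0$. Every singleton is movable.

Let $E=\{i\in M-C:\pi_i>0\}$. For $t\in T$, let $h_t$ be the least $h\ge1$ such that $A_t^h\ge a_{it}$ for all $i\notin C_t$ with $\pi_i>0$. If there is no such $h$, let $h_t=|L_t|$. The room condition is:

**(R)** $T\ne N$, and the sets $E\cup\{u\}$, $u\in L$, and $E\cup D_t^{h_t}$, $t\in T$, are movable.

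**Theorem 1** *For every star and all nonnegative prices on $M-C$, inequality (12) is valid for $PS^1$. If (R) holds, then (12) defines a facet of $PS^1$ if and only if the price of every job in $M-C$ is critical.*

**Proof** We start with validity. A *loading* of processor $j$ is a set $J_j\subseteq M$ together with values $x_{ij}\in[0,1]$ that satisfy (1) for $j$ and vanish for $i\notin J_j$. A point is feasible for MGAP exactly when it arises from loadings with pairwise disjoint sets $J_j$.

Put $\kappa_t=b_t/\sigma_t-\pi(C_t)$ for $t\in T$, and $\kappa_j=0$ for $j\notin T$. Define the *loss* of a loading as

$$\ell_j=\kappa_j+\pi(J_j)-\sum_{i\in M}\alpha_{ij}x_{ij}.$$

Since $\kappa_t=a_t(B_t)/\sigma_t-\pi(B_t)$, we have $\beta=\kappa(N)+\pi(M)$. For disjoint loadings it follows that

$$\beta-\alpha x=\sum_{j\in N}\ell_j+\pi\Big(M-\bigcup_{j\in N}J_j\Big).\tag{14}$$

It therefore suffices to show that losses are nonnegative. For $j\notin T$ we have $\ell_j=\sum_{i\in J_j}\pi_i(1-x_{ij})\ge0$.

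For $t\in T$, let $D=L_t-J_t$, $h=|D|$ and $z=\sum_{i\notin C_t}a_{it}x_{it}$. By (10),

$$\sigma_t\ell_t=\Big[b_t-a_t(D)+h\lambda_t-\sum_{i\in C_t}a_{it}x_{it}\Big]-\sum_{i\in J_t-C_t}\sigma_t(\alpha_{it}x_{it}-\pi_i).\tag{15}$$

The load $\sum_{i\in C_t}a_{it}x_{it}$ is at most $\min\{b_t-z,\ b_t+\lambda_t-a_t(D)\}$, and $a_t(D)\le A_t^h$. Thus the bracket is at least $g_t^h(z)\ge f_t(z)$. By (11), the $i$th term of the last sum is at most $f_t(a_{it}x_{it})$. By Lemma 1(i), that sum is then at most $f_t(z)$. Hence $\ell_t\ge0$, and (12) is valid.

Let $F$ be the face defined by (12). Suppose that the price of some $i\in M-C$ is not critical. Then $\pi_i>0$, and $X_{it}=\{\xi_t\}$ is a singleton for every $t\in T$. Take a feasible point in $F$, and let $J_j$ be the support of its $j$th column. By (14), $i$ belongs to some $J_j$, and $\ell_j=0$. This forces $x_{ij}=1$ if $j\notin T$. If $j\in T$, it forces equality in the bound on the $i$th term of (15), that is, $x_{ij}=\xi_j$. So all of $F$ satisfies

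$$\sum_{t\in T}x_{it}/\xi_t+\sum_{j\notin T}x_{ij}=1.$$

This equation is not a multiple of $\alpha x=\beta$, since $\alpha_{rt}>0$ for $t\in T$. Hence $F$ is not a facet.

Now assume (R), and assume that all prices on $M-C$ are critical. By (15), the following loadings of $t\in T$ have zero loss.

* **(a)** $J_t=C_t$, and the total load is $b_t$.
* **(b)** $J_t=C_t-u$ for some $u\in L_t$, and all these jobs are fully executed. For $u=r$ we call this the *standard* loading.
* **(c)** Let $i\notin C_t$ have $\pi_i>0$, let $\xi\in X_{it}$, and put $z=a_{it}\xi$. Choose $1\le h\le h_t$ with $f_t(z)=g_t^h(z)$, which is possible by Lemma 1(ii). Take $J_t=(C_t-D_t^h)\cup\{i\}$ and $x_{it}=\xi$. Give the jobs of $C_t-D_t^h$ the total load $\min\{b_t-z,\ b_t+\lambda_t-A_t^h\}$, which lies between $0$ and their total size.

Parkings also have zero loss. By (14), disjoint loadings of these kinds give a point of $F$ whenever they contain $L\cup E$, the set of jobs with positive price. In the constructions below, every processor of $T$ that is not mentioned has its standard loading.

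Let $\gamma x=\delta$ hold on $F$. We show in five steps that $(\gamma,\delta)$ is a multiple of $(\alpha,\beta)$.

*Step 1: the covers.* By (R), $E$ has a parking $y$. Combine it with any loading (a) of a processor $t\in T$. All points so obtained lie in $F$. Since $0<b_t<a_t(C_t)$, the loadings (a) affinely span the hyperplane $\sum_{i\in C_t}a_{it}x_{it}=b_t$ of $\mathbb R^{C_t}$. Hence $\gamma_{it}=\theta_ta_{it}$ for all $i\in C_t$ and some $\theta_t$.

One of these points is

$$x^t=y+\sum_{t'\in T}\sum_{i\in B_{t'}}e^{it'}+\frac{\sigma_t}{a_{rt}}e^{rt}.$$

Comparing the points $x^t$ shows that $\theta_t\sigma_t$ has a value $\theta$ independent of $t$. After subtracting $\theta(\alpha,\beta)$ from $(\gamma,\delta)$, we have $\gamma_{it}=0$ for all $t\in T$ and $i\in C_t$. We must now show that $\gamma=0$. The points just used also give

$$\gamma y=\delta\qquad\text{for every parking }y\text{ of }E.\tag{16}$$

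*Step 2: $u\in L$ and $v\notin T$.* Park $E\cup\{u\}$ with $u$ on $v$. If $u\in B_t$, give $t$ the loading (b) that omits $u$. If $u=r$, use standard loadings only. The resulting point lies in $F$, and (16) gives $\gamma_{uv}=0$.

*Step 3: jobs with $\pi_i=0$.* Let $j$ be a processor for which $\gamma_{ij}$ was not treated in Step 1. Then $\alpha_{ij}=0$. It suffices to find a feasible $x\in F$ that does not execute $i$ and leaves capacity free on $j$. For then $x+\epsilon e^{ij}\in F$ for small $\epsilon>0$, and so $\gamma_{ij}=0$.

Since $E\cup\{r\}$ is movable, $E$ can be parked so as to leave capacity free on any prescribed processor outside $T$. Standard loadings also leave capacity free. If $i\in M-C$, we can therefore use a point of Step 1 when $j\notin T$, and a point of Step 2 with $u=r$ when $j\in T$. If $i\in B_t$, then $j\ne t$ and $a_{it}\le\lambda_t$. Some loading (a) of $t$ then has $x_{it}=0$, and the corresponding point of Step 1 serves.

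*Step 4: $i\in L$, $t\in T$ and $i\notin C_t$.* Here $i\in B_{t'}$ for some $t'\ne t$. Give $t'$ the loading (b) that omits $i$, so that $r$ is on $t'$. Give $t$ a loading (c) for $i$. By (8) and the choice of the list, $r\in D_t^h$, so these two loadings are disjoint. Park $E\cup(D_t^h-r)$, which is possible by (R). The resulting point lies in $F$. Steps 1 and 2 and (16) give $\gamma_{it}\xi=0$, so $\gamma_{it}=0$.

*Step 5: $i\in E$.* Let $t\in T$, $\xi\in X_{it}$ and $v\notin T$. Take a parking of $E\cup D_t^{h_t}$ with $i$ on $v$. Give $t$ a loading (c) for $i$ and $\xi$, and restrict the parking to $(E-i)\cup D_t^h$. The resulting point lies in $F$. Apply (16) to the restriction of the original parking to $E$. With Steps 1 and 2, this yields

$$\gamma_{it}\,\xi=\gamma_{iv}\qquad\forall t\in T,\ \xi\in X_{it},\ v\notin T.$$

Since $\pi_i$ is critical, some $X_{it}$ has two elements, and $\gamma_{it}=0$ for that $t$. It follows that $\gamma_{iv}=0$ for all $v\notin T$, and then that $\gamma_{it}=0$ for all $t\in T$.

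Thus $\gamma=0$, and $\delta=0$ because $F$ is nonempty. Since $PS^1$ is full-dimensional and $\alpha\ne0$, $F$ is a facet. □

When $r$ is largest among all jobs of the star, the inequality has a closed form and no assumption on room is needed.

**Corollary 1** *Consider a star with $T\ne N$ and $a_{it}\le a_{rt}$ for all $i\in C$ and $t\in T$. With $\pi$ given by (10), the inequality*

$$\sum_{t\in T}\Big(\sum_{i\in C_t}\frac{a_{it}}{\sigma_t}x_{it}+\sum_{i\in C-C_t}\pi_i\max\Big\{1,\frac{a_{it}}{\sigma_t}\Big\}x_{it}\Big)+\sum_{j\in N-T}\sum_{i\in C}\pi_ix_{ij}\le1+\sum_{t\in T}\frac{a_t(B_t)}{\sigma_t}\tag{17}$$

*defines a facet of $PS^1$.*

**Proof** Give price $0$ to all jobs in $M-C$. Then $E=\emptyset$ and $h_t=1$ for all $t$. The sets in (R) are singletons, so (R) holds. By (13), inequality (12) is (17). □

To recover the theorem of [5], take $T=\{t\}$, let $r$ be a largest job of $I$ on $t$, and put $B_t=I-r$. Then (17), multiplied by $\sigma_t$, is (5). In Example 1 we have $T=\{1,2\}$, $r=3$, $B_1=\{1\}$, $B_2=\{2\}$ and $\pi=(1/2,\,2/5,\,1)$.

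For $|T|=1$, the inequalities (12) amount to lifted flow covers [9, 10]. The new element for $|T|\ge2$ is the scaling that makes every cover charge the same price for $r$. Each job is then charged once in (14), although it appears in the lifting for every processor.

## 3 Equal Job Sizes

We call an instance *uniform* if $a_{ij}=d_j>0$ for all $i$ and $j$. Sizes and capacities may still differ between processors. Write $b_j/d_j=k_j+\varphi_j$, where $k_j\ge1$ is an integer and $0\le\varphi_j<1$. Let $N^*=\{j:\varphi_j>0\}$, and put $\rho_j=(1-\varphi_j)/\varphi_j$ for $j\in N^*$.

Let $\emptyset\ne T\subseteq N^*$ and $I\subseteq M$ satisfy $|I|>k(T)$. Choose $r\in I$ and disjoint sets $B_t\subseteq I-r$ with $|B_t|=k_t$. This is a star with $\sigma_t=\varphi_td_t$, and all of its jobs have price 1. Give price 1 to the other jobs of $I$, and price 0 to the jobs outside $I$. By (13), the star inequality is

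$$\sum_{t\in T}\frac{x(I,t)}{\varphi_t}+\sum_{j\in N-T}x(I,j)\le|I|+\sum_{t\in T}\rho_tk_t.\tag{18}$$

With $s_i=1-\sum_jx_{ij}$, it can be rewritten as

$$\sum_{t\in T}\rho_t\big(x(I,t)-k_t\big)\le s(I).\tag{19}$$

**Theorem 2** *Suppose that the instance is uniform.*

*(i) $PS^1$ is the set of solutions of (1)–(3) and of (18) for all $\emptyset\ne T\subseteq N^*$ and $I\subseteq M$ with $|I|>k(T)$.*

*(ii) Given $x\in LPS$, one minimum cut computation on at most $m+n+2$ nodes either finds a violated inequality (18) or shows that $x\in PS^1$.*

*(iii) If GAP is feasible, that is, if $m\le k(N)$, then all these inequalities (18) define facets, and different pairs $(T,I)$ give different facets.*

**Proof** The inequalities are valid by Theorem 1. Hence (i) follows from (ii), which we prove first.

Let $x\in LPS$ and $N^+=\{t:x(M,t)>k_t\}$. By (1), $N^+\subseteq N^*$. Build a network with a source, a sink, the nodes $N^+$ and $M$, and the following arcs:

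* from the source to each $t\in N^+$, with capacity $\rho_t(x(M,t)-k_t)$;
* from each $t\in N^+$ to each $i\in M$, with capacity $\rho_tx_{it}$;
* from each $i\in M$ to the sink, with capacity $s_i$.

Let $K$ be the total capacity leaving the source. The cut whose source side contains exactly the processors in $T$ and the jobs in $I$ has capacity

$$K+s(I)-\sum_{t\in T}\rho_t\big(x(I,t)-k_t\big).$$

Suppose that a minimum cut has capacity less than $K$. Then its pair $(T,I)$ violates (19). Delete from $T$ every $t$ with $x(I,t)\le k_t$. The violation persists, and $T$ remains nonempty because $s(I)\ge0$. Now $|I|\ge\sum_{t\in T}x(I,t)>k(T)$, so we have found a violated inequality (18).

Otherwise some flow saturates all arcs leaving the source. Let $\psi_{ti}$ be its value on the arc from $t$ to $i$. Define

$$x''_{it}=\frac{\psi_{ti}}{1-\varphi_t}\ \ (t\in N^+),\qquad x''_{ij}=0\ \ (j\notin N^+),\qquad x'_{ij}=x_{ij}-\varphi_jx''_{ij}.$$

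The capacities of the middle arcs give $x'\ge0$. For $t\in N^+$, flow conservation gives $x''(M,t)=(x(M,t)-k_t)/\varphi_t\le1$, and hence $x'(M,t)=k_t$. For each job,

$$\sum_j(x'_{ij}+x''_{ij})=\sum_jx_{ij}+\sum_{t\in N^+}\psi_{ti}\le1.$$

Thus $(x',x'')$ satisfies

$$x',x''\ge0,\qquad x'(M,j)\le k_j,\quad x''(M,j)\le1\ \ (j\in N),\qquad\sum_j(x'_{ij}+x''_{ij})\le1\ \ (i\in M).\tag{20}$$

System (20) assigns jobs to slots, a standard device for GAP [14]. Its matrix is the incidence matrix of a bipartite graph, so its vertices are integral. For every integral solution, the point with coordinates $x'_{ij}+\varphi_jx''_{ij}$ is feasible for MGAP. Hence $x\in PS^1$.

For (iii), consider the star and the prices that give (18). The prices on $M-C$ are critical by the remarks around (13). Each $h_t$ equals 1, so each set in (R) has $|I|-k(T)$ jobs. Since

$$0<|I|-k(T)\le k(N-T),$$

we have $T\ne N$. Since also $k_v\ge1$ and $d_v>0$ for all $v$, these sets are movable. Theorem 1 shows that (18) defines a facet. Finally, the support of (18) determines $I$, and $T$ consists of the processors whose coefficients exceed the smallest positive coefficient. □

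**Example 2** Let $m=n$, and let $d_j=2$ and $b_j=3$ for all $j$. The facets (18) correspond to the pairs with $1\le|T|<|I|$, so there are

$$\tfrac12\Big(4^n-\binom{2n}{n}\Big)-2^n+1$$

of them. The theorem of [5] gives the $n\binom n2$ facets with $|T|=1$ and $|I|=2$. Fewer than $n2^n$ of the facets have $|T|=1$. □

Unless $\mathrm P=\mathrm{NP}$, polynomial separation over $PS^1$ does not extend to two job sizes. The reduction from three-dimensional matching in [12] produces instances with $a_{ij}\in\{1,2\}$ and $b_j=2$, in which it is NP-hard to decide whether all jobs can be placed on eligible processors. Put $c_{ij}=1$ for eligible pairs and $c_{ij}=0$ for the others. Such a placement exists exactly when $\max\{cx:x\in PS^1\}=m$.

## 4 Strength of the Inequalities

We first show that the facets of Theorem 1 need all $|T|$ capacity constraints, even when aggregation is allowed. The instance need not be uniform.

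**Theorem 3** *Suppose that (R) holds and that (12) defines a facet. If $1\le q<|T|$, then (12) is not valid for $R_q$.*

**Proof** For $t\in T$, take the point $x^t$ from Step 1 of the proof of Theorem 1, and let

$$\bar x^t=x^t+\frac{\min\{\lambda_t,\sigma_t\}}{a_{rt}}\,e^{rt}.$$

This point satisfies (2)–(4) and violates (12). It exceeds the capacity of $t$ by at most $\sigma_t$, leaves $\sigma_{t'}$ units free on each $t'\in T-t$, and respects all other capacities. So it can violate the combination of (1) with multipliers $\mu\ge0$ only if

$$\mu_t\sigma_t>\sum_{t'\in T-t}\mu_{t'}\sigma_{t'}.$$

For a given $\mu$, this holds for at most one $t$. Since $q<|T|$, every $q$-row relaxation contains some $\bar x^t$. Therefore

$$R_q\supseteq\bigcap_{t\in T}\operatorname{conv}\big(PS^1\cup\{\bar x^t\}\big).$$

The points $0$ and $\bar x^t$ lie strictly on opposite sides of the hyperplane of the facet. Hence a point in the relative interior of the facet is interior to each of these finitely many convex hulls. It is then interior to $R_q$, so (12) is not valid for $R_q$. □

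On uniform instances we can measure the difference exactly. Let

$$\Gamma=\max_{0\le\varphi\le1}\frac{1+\varphi}{1+\varphi^2}=\frac{1+\sqrt2}{2}.$$

The maximum is attained at $\varphi=\sqrt2-1$. The reciprocal of $\Gamma$ also occurs as a bound on an integrality gap for budgeted allocation [11].

**Theorem 4** *Every uniform instance satisfies $LPS\subseteq\Gamma\cdot PS^1$. For all $q\ge1$ and $\epsilon>0$, there are a uniform instance with GAP feasible and a 0-1 vector $c$ such that*

$$\max\{cx:x\in R_q\}\ \ge\ (\Gamma-\epsilon)\max\{cx:x\in PS^1\}>0.$$

**Proof** Let $x\in LPS$, and consider an inequality (18). For $t\in T$ and $0\le\zeta\le k_t+\varphi_t$ we claim that

$$\zeta/\varphi_t\le\Gamma(\zeta+\rho_tk_t).$$

It suffices to check the endpoints. The claim is clear at $0$. At the upper endpoint it reads $k_t+\varphi_t\le\Gamma(k_t+\varphi_t^2)$, which holds because $k_t\ge1$. Apply the claim with $\zeta=x(I,t)$, and use $\sum_jx(I,j)\le|I|$. The left side of (18) is then at most $\Gamma$ times its right side. By Theorem 2(i), $x/\Gamma\in PS^1$.

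For the second statement, take a rational number $\varphi\in(0,1)$ with denominator $d$, and a positive multiple $\nu$ of $d$. Let $n=\nu+1$, $m=\nu(1+\varphi)+q$, and $a_{ij}=d$ for all $i$ and $j$. For $j\le\nu$, let $b_j=d(1+\varphi)$ and $c_{ij}=1$. Let $b_n=md$ and $c_{in}=0$. Processor $n$ makes GAP feasible. Inequality (18) with $I=M$ and $T=\{1,\dots,\nu\}$ gives

$$cx\le\varphi m+\nu(1-\varphi)=\nu(1+\varphi^2)+q\varphi\qquad\forall x\in PS^1.$$

Define $\bar x_{ij}=(1+\varphi)/m$ for $j\le\nu$, and $\bar x_{in}=0$. Then $c\bar x=\nu(1+\varphi)$. We show that $\bar x\in R_q$.

Fix a $q$-row relaxation with multipliers $\mu^1,\dots,\mu^q$. Let $Z$ be the set of $\zeta\in[1,2]^\nu$ that satisfy

$$\sum_{j\le\nu}(\zeta_j-1-\varphi)=0,\qquad\sum_{j\le\nu}\mu_j^l(\zeta_j-1-\varphi)=0\quad(l=1,\dots,q).$$

A vertex $\zeta$ of $Z$ has at most $q+1$ fractional coordinates. Hence $\sum_j\lceil\zeta_j\rceil<m+1$, and so this integer is at most $m$. We can therefore give each processor $j\le\nu$ its own $\lceil\zeta_j\rceil$ jobs and execute them in amounts that add up to $\zeta_j$. The resulting point is feasible for the relaxation.

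Averaging over all permutations of the jobs shows that the convex hull of the relaxation contains the point with $x_{ij}=\zeta_j/m$ for $j\le\nu$ and $x_{in}=0$. The vector $(1+\varphi,\dots,1+\varphi)$ lies in $Z$, so it is a convex combination of vertices of $Z$. Hence the convex hull of the relaxation contains $\bar x$.

The ratio of the two maxima is thus at least

$$\frac{\nu(1+\varphi)}{\nu(1+\varphi^2)+q\varphi}.$$

This exceeds $\Gamma-\epsilon$ when $\varphi$ is close to $\sqrt2-1$ and $\nu$ is large. □

On uniform instances, then, adding (5), all lifted flow covers of single rows, and all complementarity knapsack inequalities of aggregated rows leaves the worst-case ratio at $\Gamma$. Adding the star inequalities reduces it to 1.

These comparisons concern MGAP. For the 0-1 problem, (12) is valid, but like (5) it follows from (2) and the individual 0-1 knapsack polytopes. Indeed, $\ell_t\ge0$ shows that $\sum_i(\alpha_{it}-\pi_i)x_{it}\le\kappa_t$ is valid for the knapsack polytope of $t$. Adding these inequalities to the constraints (2), weighted by $\pi$, gives (12). We have not tested the inequalities computationally.
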